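# Estimating the shape of the error distribution in convex-ordered transformation models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $\Lambda_{\theta_o}(Y)=m(X)+\varepsilon$, with $\varepsilon$ independent of $X$, and ask how much it can cost not to know $\theta_o$ when the law of $\varepsilon$ is estimated up to location and scale. We suppose that $m(X)$ is nondegenerate and that any two transformations in the family differ by a convex or concave map. If the model has finite Vapnik–Chervonenkis complexity $V$, as in Box–Cox linear regression, we prove an exponential bound valid for every error law. On an interval $I$ the estimation error is at most of order $(1+|I|/\Delta)\sqrt{V/n}$, where $\Delta$ is an interquantile range of $m(X)$. The factor $1+|I|/\Delta$ is minimax optimal for the Box–Cox family. For the arcsinh family, which is not convex-ordered, no estimator is uniformly consistent. We also treat an unknown Lipschitz function $m$ of one covariate whose density is bounded below. If $\varepsilon$ has a Lipschitz density and a finite fourth moment, we then obtain the root-$n$ rate on the whole line, uniformly over all convex-ordered families.

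## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from the model
$$\Lambda_{\theta_o}(Y)=m(X)+\varepsilon. \tag{1.1}$$
The error $\varepsilon$ is independent of $X$, and $\{\Lambda_\theta:\theta\in\Theta\}$ is a known family of increasing functions on an open interval $\mathcal D$. The parameter $\theta_o$, the function $m$ and the distribution function $F_\varepsilon$ of $\varepsilon$ are unknown.

Heuchenne, Samb and Van Keilegom (2015) estimate $F_\varepsilon$ from residuals and prove a functional central limit theorem. In their expansion the unknown transformation contributes a term $(\hat\theta-\theta_o)^th(t)$, where $h(t)$ is proportional to the error density at $t$. They control the two factors separately. This requires a smooth error law, a smooth family, a compact $\Theta$ and a nonsingularity condition on the profile likelihood.

The two factors, however, pull in opposite directions. Sharp features of $F_\varepsilon$ make $h$ large, but they should also make $\theta_o$ easier to find. This suggests the question of the present paper. *Do the two effects compensate, so that the price of not knowing $\theta_o$ is bounded over all error laws?* If so, there should be an analogue of the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality for (1.1).

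The question has to be asked up to location and scale. In the Box and Cox (1964) family, multiplying $Y$ by $c$ multiplies $\varepsilon$ by $c^{\theta_o}$, so a change of units magnifies any uncertainty about $\theta_o$ at will. See Bickel and Doksum (1981) and Hinkley and Runger (1984).

The answer depends on the family. Call it *convex-ordered* if each map $\Lambda_{\theta'}\circ\Lambda_\theta^{-1}$ is convex or concave; this is the order of van Zwet (1964). For such families, nondegenerate $m(X)$ and models of finite complexity, a DKW inequality holds on every bounded interval. It needs no density, no moments, no smoothness in $\theta$ and no identification of $\theta_o$. The price of the transformation is a noise-to-signal factor, which cannot be improved. Without the order, even an analytic family with two parameter values can make uniform consistency impossible. For Lipschitz $m$ some regularity of $F_\varepsilon$ is necessary, and we show that a Lipschitz density and a fourth moment give the root-$n$ rate.

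For a known transformation, residual distribution functions were studied by Akritas and Van Keilegom (2001) and Müller, Schick and Wefelmeyer (2004). Estimators of $\theta_o$ with an unspecified error law are given by Foster, Tian and Wei (2001) and Li et al. (2021) for linear $m$. For nonparametric $m$, see Linton, Sperlich and Van Keilegom (2008), Neumeyer, Noh and Van Keilegom (2016) and, in boundary regression, Neumeyer, Selk and Tillier (2018). Horowitz (1996) estimates a nonparametric transformation and $F_\varepsilon$ at the root-$n$ rate when $m$ is linear. Chiappori, Komunjer and Kristensen (2015) and Colling and Van Keilegom (2019) estimate such a transformation when $m$ is nonparametric. The root-$n$ results in this literature are asymptotic and assume a smooth error law. We know of no earlier bound for (1.1) that holds for all error laws. On the other hand, we obtain no limit distribution and do not address computation.

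Our estimators use three classical ideas: choosing a transformation so that spread does not vary with level (Bartlett, 1947), minimum distance from independence (Manski, 1983; Linton, Sperlich and Van Keilegom, 2008), and testing on the sets where two candidates cross (Yatracos, 1985). The main new ingredient is the comparison inequality in Proposition 5.1. Its proof iterates a shift, as identification arguments for transformation models do (Ridder, 1990).

Section 2 defines the estimators and Section 3 states the upper bounds. Section 4 gives examples and lower bounds. The proofs are in Section 5 and two appendices.

## 2 The estimators

Our first estimator uses a class $\mathcal M$ of regression functions that is closed under adding constants. For $\theta\in\Theta$ and $g\in\mathcal M$, let $F_{\theta,g}$ be the empirical distribution function of the residuals $\Lambda_\theta(Y_i)-g(X_i)$. Let $\mathcal S$ be the class of all sets
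$$\big\{x:\ \text{for all } y\in[y_-,y_+],\ \ \Lambda_\theta(y)\le g(x)\Rightarrow\Lambda_{\theta'}(y)\le g'(x)\big\}, \tag{2.1}$$
where $\theta,\theta'\in\Theta$, $g,g'\in\mathcal M$ and $[y_-,y_+]\subset\mathcal D$. On such a set, one candidate quantile curve of $Y$ lies below another. The whole covariate space belongs to $\mathcal S$. Put
$$\Phi(\theta,g)=\sup_{S\in\mathcal S}\sup_t\Big|\frac1n\sum_{i:X_i\in S}\big\{\mathbb 1(\Lambda_\theta(Y_i)-g(X_i)\le t)-F_{\theta,g}(t)\big\}\Big|.$$
We define $\hat F=F_{\hat\theta,\hat g}$, where $(\hat\theta,\hat g)$ minimizes $\Phi$.

The second estimator is meant for nonparametric $m$. It starts from fitted values $W_i\in\mathcal D$ on the scale of $Y$, two points $w_0<w_1$ of $\mathcal D$, and two nonempty groups of indices $I_0,I_1$ such that
$$W_i\le w_0\ \ (i\in I_0),\qquad W_i\ge w_1\ \ (i\in I_1). \tag{2.2}$$
Let $H_{\theta,j}$ be the empirical distribution function of
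$$\frac{\Lambda_\theta(Y_i)-\Lambda_\theta(W_i)}{\Lambda_\theta(w_1)-\Lambda_\theta(w_0)},\qquad i\in I_j,$$
and let $H_\theta=(H_{\theta,0}+H_{\theta,1})/2$. Put
$$\delta_\theta(u)=\sup_{|t|\ge u}|H_{\theta,0}(t)-H_{\theta,1}(t)|,\qquad
\Psi(\theta)=\min_{K=0,1,\dots}\Big\{\sum_{k=0}^K\delta_\theta(k)+H_\theta(-K)+1-H_\theta(K)\Big\}.$$
We define $\tilde F=H_{\tilde\theta}$, where $\tilde\theta$ minimizes $\Psi$.

For $X\in[0,1]$ we use the following fitted values and groups. Fix $\alpha\in(0,1)$ and $\gamma\in(0,1/2]$. To simplify notation, suppose there are $3n$ observations, split into three samples of size $n$.

1. Divide $[0,1]$ into $M=\lceil n^{1/3}\rceil$ equal bins. For $l=1,2$, let $W^{(l)}(x)$ be the $\lceil\alpha N\rceil$-th smallest of the $N$ responses of sample $l$ in the bin of $x$. Use a fixed point of $\mathcal D$ if $N=0$.
2. Let $v_0$ and $v_1$ be the $\lceil\gamma n/2\rceil$-th smallest and largest values of $W^{(1)}(X_i)$ in the first sample. Put $S_0=\{W^{(1)}\le v_0\}$ and $S_1=\{W^{(1)}\ge v_1\}$.
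3. In the third sample take $W_i=W^{(2)}(X_i)$ and $I_j=\{i:X_i\in S_j\}$. Put $w_0=\max_{S_0}W^{(2)}$ and $w_1=\min_{S_1}W^{(2)}$.

If a group is empty or $w_0\ge w_1$, let $\tilde F$ be any distribution function. Both $\Phi$ and $\Psi$ take nonnegative values in a lattice, so their minima are attained. Our results hold for every choice of minimizer.

## 3 Risk bounds

### 3.1 Notations

For distribution functions $F,G$ and an interval $I$ of length $|I|$, let
$$d_I(G,F)=\inf_{a>0,\ b\in\mathbb R}\ \sup_{t\in I}|G(at+b)-F(t)|,\qquad d=d_{\mathbb R}.$$
The function $d$ is symmetric and satisfies the triangle inequality. Since it ignores location, we do not require $E\varepsilon=0$. The letter $C$ denotes absolute constants, which may change from line to line. Outer probabilities and expectations are understood where needed.

### 3.2 Technical assumptions

**(C1)** Each $\Lambda_\theta$ is continuous and strictly increasing on $\mathcal D$. For all $\theta,\theta'\in\Theta$, the map $\Lambda_{\theta'}\circ\Lambda_\theta^{-1}$ is convex or concave.

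**(C2)** There are $\mu\in\mathbb R$, $\Delta>0$ and $\gamma\in(0,1/2]$ with $P(m(X)\le\mu)\ge\gamma$ and $P(m(X)\ge\mu+\Delta)\ge\gamma$.

**(C3)** We have $m\in\mathcal M$, and $\mathcal S$ has Vapnik–Chervonenkis (VC) dimension at most $V$, where $V\ge1$.

**(C4)** The covariate takes values in $[0,1]$ and has a density bounded below there by $c_X>0$. The function $m$ is Lipschitz with constant $L_m$.

**(C5)** The error has a density $f$ that is Lipschitz with constant $L_f$. Its $\alpha$-quantile $q$ satisfies $f(q)>0$, and $\sigma=\{E(\varepsilon-q)^4\}^{1/4}<\infty$.

In (C1), $\Theta$ is an arbitrary set. Assumption (C2) holds for some $\gamma$ and $\Delta$ whenever $m(X)$ is nondegenerate. We use (C3) only for $\hat F$, and (C4)–(C5) only for $\tilde F$.

### 3.3 Main results

We begin with the inequality that holds for all error laws.

**Theorem 3.1.** *Assume (C1)–(C3), and let $F_\varepsilon$ be arbitrary. For every $n\ge1$ and $u>0$, with probability at least $1-3e^{-u}$,*
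$$d_I(\hat F,F_\varepsilon)\le\frac C\gamma\Big(1+\frac{|I|}\Delta\Big)\sqrt{\frac{V+u}n}\qquad\text{for all compact intervals } I.$$

The estimator does not depend on $\gamma$, $\Delta$ or $I$. The theorem covers discrete and singular errors. It also covers densities with jumps, such as the truncated ones in the simulations of Heuchenne, Samb and Van Keilegom (2015).

**Corollary 3.1.** *Under (C1)–(C3), for every compact interval $I$,*
$$E\,d(\hat F,F_\varepsilon)\le\frac C\gamma\Big(1+\frac{|I|}\Delta\Big)\sqrt{\frac Vn}+P(\varepsilon\notin I).$$

The next result is deterministic and does not use (1.1). It says that two transformations which both equalize the residual laws of the two groups must produce nearly the same residual law.

**Theorem 3.2.** *Assume (C1) and (2.2). For all $\theta,\theta'\in\Theta$ and $t\in\mathbb R$,*
$$|H_\theta(t)-H_{\theta'}(t)|\le\sum_{0\le k\le|t|}\{\delta_\theta(k)+\delta_{\theta'}(k)\}. \tag{3.1}$$
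*Moreover $\|H_\theta-H_{\theta'}\|_\infty\le\Psi(\theta)+\Psi(\theta')$, and hence $\|\tilde F-H_{\theta_o}\|_\infty\le2\Psi(\theta_o)$.*

Whatever fitted values are used, it therefore suffices to study the residuals at $\theta_o$. No uniformity in $\theta$ has to be proved. We apply this to the construction in steps 1–3.

**Theorem 3.3.** *Assume (C1), (C2), (C4) and (C5), and construct $\tilde F$ by steps 1–3 with the same $\alpha$ and $\gamma$. Then*
$$E\,d(\tilde F,F_\varepsilon)\le\frac C{\sqrt{\gamma n}}\Big(1+\frac\sigma\Delta\Big)\Big(1+\frac{\sqrt{L_f}}{f(q)}\Big)+An^{-11/21}.$$
*The constant $A$ depends only on $\alpha,\gamma,\Delta$ and on upper bounds for $1/c_X$, $L_m$, $L_f$, $1/f(q)$ and $\sigma$. It does not depend on the family or on $\theta_o$.*

For the root-$n$ rate up to location and scale, convex order thus replaces the compactness, differentiability and nonsingularity conditions on the family in Heuchenne, Samb and Van Keilegom (2015). A Lipschitz condition replaces their four derivatives of $m$.

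## 4 Examples and lower bounds

For differentiable transformations, (C1) says that $\Lambda'_{\theta'}/\Lambda'_\theta$ is monotone. It holds in each of the following families.

| Family | $\mathcal D$ | $\Lambda'_\theta(y)$ |
|---|---|---|
| Box and Cox (1964) | $(0,\infty)$ | $y^{\theta-1}$ |
| Zellner and Revankar (1969), $\theta\ge0$ | $(0,\infty)$ | $y^{-1}+\theta$ |
| Manly (1976) | $\mathbb R$ | $e^{\theta y}$ |
| Yeo and Johnson (2000) | $\mathbb R$ | $(1+\lvert y\rvert)^{(\theta-1)\operatorname{sign}y}$ |

It also holds for the *broken-line family*, in which $\Lambda_\theta(y)=y$ for $y\ge0$ and $\Lambda_\theta(y)=\theta y$ for $y<0$, with $\theta>0$. It fails for the arcsinh family $\Lambda_\theta(y)=\theta^{-1}\operatorname{arcsinh}(\theta y)$ on $\mathbb R$.

**Proposition 4.1.** *Assume (C1).*

*(i) If $X$ takes $p$ values and $\mathcal M$ is unrestricted, one may take $V=p$.*

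*(ii) If $X$ is real and $\mathcal M$ consists of the affine functions, one may take $V=4$.*

*(iii) If $\mathcal M$ is a linear space of dimension $p$ and the family is one of the five convex-ordered families above, one may take a finite $V$ depending only on $p$.*

For the lower bounds, let $X$ be uniform on $[0,1]$ and let $\gamma=1/4$. For a class $\mathcal P$ of models (1.1), let $R_n(\mathcal P)$ be the infimum over all estimators $F_n^*$ of $\sup_{\mathcal P}E\,d(F_n^*,F_\varepsilon)$. In parts (a)–(c) below, $m$ is affine and nonconstant, and $\Delta$ is half its absolute slope. The class $\mathcal P_\kappa$ consists of the models in which $\varepsilon$ is supported in an interval of length $\kappa\Delta$.

**Theorem 4.1.**

*(a) For the Box–Cox family with $\Theta\supset[0,1]$, we have $R_n(\mathcal P_\kappa)\asymp\min(1,\kappa/\sqrt n)$ for all $n\ge1$ and $\kappa\ge1$, with absolute constants.*

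*(b) For the broken-line family and $r>0$, let $\mathcal Q_r$ be defined by $E|\varepsilon|^r\le\Delta^r$. Then $R_n(\mathcal Q_r)\asymp n^{-r/(2r+2)}$, with constants depending on $r$.*

*(c) For the arcsinh family with $\Theta\supset\{1,2\}$, we have $R_n(\mathcal P_9)\ge1/12$ for every $n$.*

*(d) Let the transformation be the identity. Let $m$ range over the 2-Lipschitz functions satisfying (C2) with $\Delta=1/4$, and let $\varepsilon$ have any law on $[-1,1]$. Then the minimax risk is at least $1/4$ for every $n$.*

Part (a) shows that the noise-to-signal factor is necessary. Its proof uses smooth error densities with $\sigma$, $L_f$ and $1/f(q)$ bounded (for $\alpha=1/2$), so the factor $1/\Delta$ is also necessary in Theorem 3.3. Part (b) shows that no moment condition alone removes the tail term from Corollary 3.1; we do not know whether this also happens for the Box–Cox family. Part (c) shows that (C1) cannot be dropped, and part (d) explains why Theorem 3.3 restricts the error law. We do not claim that the dependence on $V$ or $\gamma$ is optimal.

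## 5 Proofs

### 5.1 Auxiliary results

We use the following consequence of (C1) throughout. Take $[y_-,y_+]\subset\mathcal D$. Since $\mathcal D$ is open, $\Lambda_{\theta'}\circ\Lambda_\theta^{-1}$ has finite and positive one-sided derivatives at the ends of $\Lambda_\theta([y_-,y_+])$. Continuing it linearly beyond these ends gives an increasing bijection of $\mathbb R$ that is convex or concave. We call it the *link* from $\theta$ to $\theta'$.

The three propositions below are proved in Appendix A.

**Proposition 5.1.** *Let $T$ be a convex increasing bijection of $\mathbb R$ with $T(0)=0$ and $T(1)=1$, and put $T^+(s)=T(s+1)-1$. Let $F$ and $G$ be nondecreasing, let $\delta\ge0$ be nonincreasing on $[0,\infty)$, and let $\mathbb H$ be $[0,\infty)$ or $(-\infty,0]$. Suppose that*
$$|F(s)-G(y)|\le\delta\big(|s|\wedge|T(s)|\big)\qquad\text{for } s\in\mathbb H,\ y\in\{T(s),T^+(s)\}. \tag{5.1}$$
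*Then $|F(t)-G(t)|\le2\sum_{0\le k\le|t|}\delta(k)$ for all $t\in\mathbb H$.*

**Proposition 5.2.** *Assume (C1), and take $(\theta,g)$ and $(\theta',g')$ in $\Theta\times\mathcal M$. Suppose that at least $\gamma n$ of the $g(X_i)$ are at most $\mu$, and at least $\gamma n$ are at least $\mu+\Delta$, where $\gamma,\Delta>0$. Then, for every compact interval $I$,*
$$d_I(F_{\theta',g'},F_{\theta,g})\le\frac4\gamma\Big(1+\frac{|I|}\Delta\Big)\{\Phi(\theta,g)+\Phi(\theta',g')\}.$$

For the last proposition, move the constant $q$ from $\varepsilon$ to $m$, so that $q=0$. Let $\hat\Delta=\Lambda_{\theta_o}(w_1)-\Lambda_{\theta_o}(w_0)$. Let $\hat H_j$ be the empirical distribution function of $\Lambda_{\theta_o}(Y_i)-\Lambda_{\theta_o}(W_i)$, $i\in I_j$, and put
$$Z_{jk}=\sup_{|t|\ge k\Delta/2}|\hat H_j(t)-F_\varepsilon(t)|.$$
The letter $A$ denotes constants of the kind described in Theorem 3.3.

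**Proposition 5.3.** *Under the assumptions of Theorem 3.3, there is an event $\mathcal E$ with $P(\mathcal E^c)\le A/n$ on which both groups are nonempty and $\hat\Delta\ge\Delta/2$. For $j=0,1$ and all integers $k\ge0$,*
$$E[Z_{jk}\mathbb 1_{\mathcal E}]\le C\Big(1+\frac{\sqrt{L_f}}{f(0)}\Big)\sqrt{\frac{P(|\varepsilon|\ge k\Delta/3)}{\gamma n}}+An^{-2/3}.$$

### 5.2 Proofs of the main results

**Proof of Theorem 3.1.** Let $P_n$ be the empirical law of the $(X_i,\varepsilon_i)$. Let $Z$ be the supremum of $|P_n-P|$ over the sets $S\times(-\infty,t]$ and $S\times\mathbb R$, with $S\in\mathcal S$. By Sauer's lemma these sets have VC dimension at most $CV$. Hence $EZ\le C\sqrt{V/n}$, and the bounded differences inequality gives
$$Z\le C\sqrt{(V+u)/n}$$
with probability at least $1-e^{-u}$ (Devroye and Lugosi, 2001, Chapters 2–4). Since $X$ and $\varepsilon$ are independent,
$$\Phi(\hat\theta,\hat g)\le\Phi(\theta_o,m)\le3Z,\qquad\|F_{\theta_o,m}-F_\varepsilon\|_\infty\le Z.$$

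We may assume $u\le n\gamma^2/2$, since the claim is otherwise trivial. By Hoeffding's inequality, with probability at least $1-2e^{-u}$ each of the two events in (C2) occurs for at least $\gamma n/2$ observations. Proposition 5.2, with $(\theta,g)=(\theta_o,m)$ and $\gamma/2$ in place of $\gamma$, then gives
$$d_I(\hat F,F_\varepsilon)\le48\gamma^{-1}(1+|I|/\Delta)Z+Z$$
for all $I$. ∎

**Proof of Corollary 3.1.** For $J=[t_0,t_1]$, monotonicity gives
$$d(\hat F,F_\varepsilon)\le d_J(\hat F,F_\varepsilon)+F_\varepsilon(t_0)+1-F_\varepsilon(t_1).$$
Choose $J$ of length $|I|+\Delta$ with $I$ in its interior, and integrate the bound of Theorem 3.1 over $u$. ∎

**Proof of Theorem 3.2.** Increasing affine changes of $\Lambda_\theta$ do not alter the normalized residuals. We may therefore assume that both transformations map $w_0$ to $0$ and $w_1$ to $1$. Let $T$ be the link from $\theta$ to $\theta'$ for an interval containing $w_0$, $w_1$ and all $Y_i$ and $W_i$. After exchanging $\theta$ and $\theta'$ if necessary, $T$ is convex.

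Write $U_i=\Lambda_\theta(W_i)$ and $T_u(s)=T(u+s)-T(u)$, so that $T_0=T$ and $T_1=T^+$. The residuals $e_i$ and $e_i'$ under $\theta$ and $\theta'$ satisfy
$$e_i\le s\iff e_i'\le T_{U_i}(s).$$
By (2.2), $U_i\le0$ on $I_0$ and $U_i\ge1$ on $I_1$. For $s\ge0$, the map $u\mapsto T_u(s)$ is nondecreasing. Therefore
$$H_{\theta,0}(s)\le H_{\theta',0}(T(s)),\qquad H_{\theta',1}(T^+(s))\le H_{\theta,1}(s),\qquad 0\le T(s)\le T^+(s).$$
Put $\delta=(\delta_\theta+\delta_{\theta'})/2$ and $\eta=\delta(|s|\wedge|T(s)|)$. Replacing each group distribution by the average of the two gives
$$H_\theta(s)-\eta\le H_{\theta'}(T(s))\le H_{\theta'}(T^+(s))\le H_\theta(s)+\eta.$$
For $s\le0$, the map $u\mapsto T_u(s)$ is nonincreasing and $T^+(s)\le T(s)\le0$. The last display then holds with $T(s)$ and $T^+(s)$ exchanged and the same $\eta$. Thus (5.1) holds on both half-lines, and Proposition 5.1 gives (3.1).

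Let $K$ and $K'$ attain the minima in $\Psi(\theta)$ and $\Psi(\theta')$. As (3.1) is symmetric, we may assume $K\le K'$. Let $B$ be the right side of (3.1) at $t=K$. Then $|H_\theta-H_{\theta'}|\le B$ on $[-K,K]$. By monotonicity, the difference is at most $B+1-H_\theta(K)$ on $(K,\infty)$ and at most $B+H_\theta(-K)$ on $(-\infty,-K)$. Each of these bounds is at most $\Psi(\theta)+\Psi(\theta')$. ∎

**Proof of Theorem 3.3.** On $\mathcal E$ we have $H_{\theta_o,j}(t)=\hat H_j(\hat\Delta t)$ and $\hat\Delta\ge\Delta/2$. Hence $d(H_{\theta_o},F_\varepsilon)\le Z_{00}+Z_{10}$ and, for every $K$,
$$\Psi(\theta_o)\le2\sum_{k=0}^K(Z_{0k}+Z_{1k})+P(|\varepsilon|\ge K\Delta/2).$$
By Markov's inequality,
$$\sum_{k\ge0}\sqrt{P(|\varepsilon|\ge k\Delta/3)}\le1+\frac3\Delta\int_0^\infty\min(1,\sigma^2/t^2)\,dt=1+\frac{6\sigma}\Delta.$$
Theorem 3.2 and Proposition 5.3 now give the stated leading term, with a remainder of at most $A(Kn^{-2/3}+K^{-4}+n^{-1})$ for $K\ge1$. Take $K=\lceil n^{1/7}\rceil$. ∎

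## Appendix A. Proofs of the auxiliary results

**Proof of Proposition 5.1.** By convexity, $v=T^+-T$ is nondecreasing, and $v(0)=0$. Also $T(s)\le s$ on $[0,1]$ and $T(s)\ge s$ elsewhere. From (5.1),
$$|G(T^+(s))-G(T(s))|\le2\delta(|s|\wedge|T(s)|),\qquad s\in\mathbb H. \tag{A.1}$$
We shall cover the gap between $t$ and $T(t)$ by about $|t|$ intervals of the form appearing in (A.1).

*Case $0\le t\le1$.* Here $T(t)\le t\le T^+(t)$, so (5.1) gives the bound $\delta(0)$.

*Case $t>1$.* Write $t=r+N$ with $N=\lfloor t\rfloor$. Define
$$y_0=t,\qquad s_i=T^{-1}(y_i),\qquad y_{i+1}=T^+(s_i)=y_i+v(s_i).$$
We claim that
$$y_i\ge T(r+i)+N-i,\qquad0\le i\le N. \tag{A.2}$$
For $i=0$ this follows from $T(r)\le r$. If it holds for some $i<N$, then $s_i\ge r+i$, and so
$$y_{i+1}\ge T(r+i)+N-i+v(r+i)=T(r+i+1)+N-i-1.$$
This proves (A.2). In particular $s_i\ge i$, the $y_i$ are nondecreasing, $T(s_i)=y_i\ge t\ge i$, and $y_0\le T(t)\le y_N$. By (A.1),
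$$0\le G(T(t))-G(t)\le G(y_N)-G(y_0)\le2\sum_{i<N}\delta(i).$$
It remains to add $|F(t)-G(T(t))|\le\delta(N)$.

*Case $t<0$.* Let $N=\lfloor|t|\rfloor+1$, and use the same recursion from $y_0=T(t)$. Since $v\le0$ on $(-\infty,0]$, we have $s_i\le t$ for all $i$. Thus $v(s_i)\le v(t+i)$, and summation gives
$$y_i\le T(t+i)-i.$$
For $i<N$ we have $t+i\le0$, so $|y_i|\ge i$ and $|s_i|\ge i$. Since $t+N\in(0,1]$, we also have $y_N\le t\le y_0$. By (5.1) and (A.1),
$$F(t)+\delta(0)\ge G(y_0)\ge G(t)\ge G(y_N)\ge G(y_1)-2\sum_{i=1}^{N-1}\delta(i).$$
Finally $G(y_1)=G(T^+(t))\ge F(t)-\delta(0)$. ∎

**Proof of Proposition 5.2.** Write $F=F_{\theta,g}$, $G=F_{\theta',g'}$, $g_i=g(X_i)$ and $g_i'=g'(X_i)$. Put
$$\eta=2\{\Phi(\theta,g)+\Phi(\theta',g')\}/\gamma.$$
We may assume $\eta<1$. Let $T$ be the link from $\theta$ to $\theta'$ for an interval $[y_-,y_+]$ containing the responses.

*Step 1: ordering of quantile curves.* Given $s,z\in\mathbb R$, let $S$ be the set (2.1) for $g+s$ and $g'+z$. If $X_i\in S$ and the first residual is at most $s$, then the second is at most $z$. By the definition of $\Phi$,
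$$n^{-1}\#\{i:X_i\in S\}\,\{F(s)-G(z)\}\le\gamma\eta/2.$$
If $X_i\notin S$, then $T(g_i+s)>g_i'+z$. This gives the first of the following statements, and exchanging the two fits gives the second.

- If $F(s)-G(z)>\eta$, then $T(g_i+s)>g_i'+z$ with fewer than $\gamma n/2$ exceptions.
- If $G(z)-F(s)>\eta$, then $T(g_i+s)<g_i'+z$ with fewer than $\gamma n/2$ exceptions.

*Step 2: reduction to two levels.* Fix $u\in\{\mu,\mu+\Delta\}$ and define
$$\mathcal B_-=\{b:\ F(s)-G(T(u+s)+b)>\eta\text{ for some }s\},$$
$$\mathcal B_+=\{b:\ G(T(u+s)+b)-F(s)>\eta\text{ for some }s\}.$$
Both sets are nonempty because $\eta<1$. The set $\mathcal B_-$ is closed downwards, and it is open by right continuity of $G$. The set $\mathcal B_+$ is closed upwards. It is open by right continuity of $F$, since a small decrease of $b$ can be offset by a small increase of $s$.

Suppose $b$ lies in both sets, with witnesses $s$ and $s'$. Put $\Gamma(z)=T(z+s)-T(z+s')$. Subtracting the two inequalities of Step 1 gives $\Gamma(g_i)>\Gamma(u)$ with fewer than $\gamma n$ exceptions. This inequality therefore holds for some $g_i\le u$ and for some $g_i\ge u$. But $\Gamma$ is monotone because $T$ is convex or concave, a contradiction.

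Two disjoint nonempty open sets cannot cover $\mathbb R$. Hence there are $b_0,b_1$ such that $Q_j(s)=T(\mu+j\Delta+s)+b_j$ satisfies
$$|F(s)-G(Q_j(s))|\le\eta,\qquad s\in\mathbb R,\ j=0,1. \tag{A.3}$$

*Step 3: choice of the affine map.* Replacing $F,G,T$ by $-F(-\cdot)$, $-G(-\cdot)$, $-T(-\cdot)$ preserves the form of (A.3), with $-\mu-\Delta$ in place of $\mu$. We may thus assume that $T$ is convex. Then $v=Q_1-Q_0$ is continuous and nondecreasing.

Let $c$ be a zero of $v$ in $I$ if there is one. Otherwise let $c$ be the left end of $I$ when $v>0$ on $I$, and the right end when $v<0$ on $I$. Take $t\in I\setminus\{c\}$. For $s$ on the closed half-line from $c$ through $t$, the number $Q_1(s)-v(c)$ lies between $Q_0(s)$ and $Q_1(s)$. On that half-line, (A.3) therefore also holds with $Q_1-v(c)$ in place of $Q_1$.

Put $a=T(\mu+\Delta+c)-T(\mu+c)>0$. Apply Proposition 5.1, with $\delta\equiv\eta$, to
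$$T^*(s)=\frac{Q_0(c+\Delta s)-Q_0(c)}a,\qquad F^*(s)=F(c+\Delta s),\qquad G^*(y)=G(Q_0(c)+ay).$$
Condition (5.1) holds because
$$Q_0(c)+aT^*(s)=Q_0(c+\Delta s),\qquad Q_0(c)+a\{T^*(s+1)-1\}=Q_1(c+\Delta s)-v(c).$$
We obtain
$$\big|F(t)-G\big(Q_0(c)+a(t-c)/\Delta\big)\big|\le2(1+|I|/\Delta)\eta.$$
For $t=c$ the same bound follows from (A.3). ∎

**Proof of Proposition 5.3.** We first note two consequences of the Lipschitz condition on $f$. Integrating the bound $f(t\pm z)\ge f(t)-L_fz$ away from the origin gives
$$f(t)^2\le2L_fP(|\varepsilon|\ge|t|). \tag{A.4}$$
Also $f\ge f(0)/2$ on $|t|\le f(0)/(2L_f)$. With $\zeta=\Delta/12$, it follows that
$$|z|\wedge\zeta\le A|F_\varepsilon(z)-\alpha|,\qquad z\in\mathbb R. \tag{A.5}$$

*Step 1: the event $\mathcal E$.* Let $P_X$ be the law of $X$, and let $\mathcal E$ be the event on which all of the following hold.

- $|\Lambda_{\theta_o}(W^{(l)}(x))-m(x)|\le\zeta$ for all $x$ and $l=1,2$.
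- Each event in (C2) occurs for at least $\gamma n/2$ points of the first sample.
- $P_X(S_j)\ge\gamma/4$ and $\#I_j\ge\gamma n/8$ for $j=0,1$.

By Chernoff's bound, outside an event of probability at most $A/n$, every bin contains at least $c_Xn/(2M)$ points of each sample. The quantity $\Lambda_{\theta_o}(W^{(l)}(x))-m(x)$ is within $L_m/M$ of the empirical $\alpha$-quantile of the errors in the bin. So (A.5) and Hoeffding's inequality control the first condition. Hoeffding's inequality also controls the others, with a union bound over the $2^M$ unions of bins for $P_X(S_j)$. Thus $P(\mathcal E^c)\le A/n$.

On $\mathcal E$ we have $\Lambda_{\theta_o}(v_0)\le\mu+\zeta$. Hence $m\le\mu+2\zeta$ on $S_0$, and $\Lambda_{\theta_o}(w_0)\le\mu+3\zeta$. In the same way $\Lambda_{\theta_o}(w_1)\ge\mu+\Delta-3\zeta$. Therefore $\hat\Delta\ge\Delta/2$.

*Step 2: fluctuation in the third sample.* Put $D(x)=\Lambda_{\theta_o}(W^{(2)}(x))-m(x)$. Condition on the first two samples and on $I_0,I_1$. The residuals in group $j$ are then independent with distribution function
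$$\bar H_j(t)=P_X(S_j)^{-1}\int_{S_j}F_\varepsilon(t+D(x))\,dP_X(x).$$
On $\mathcal E$, this law gives $\{|t|\ge k\Delta/2\}$ mass at most $P(|\varepsilon|\ge k\Delta/3)$.

For a sample of size $N$, the expected maximal error of the empirical distribution function on a half-line of mass $\pi$ is at most $C\sqrt{\pi/N}$. To see this, condition on the number $N'$ of points in the half-line. The DKW inequality (Massart, 1990) bounds the conditional expectation by $C\sqrt{N'}/N+|N'/N-\pi|$. Consequently
$$E\Big[\mathbb 1_{\mathcal E}\sup_{|t|\ge k\Delta/2}|\hat H_j(t)-\bar H_j(t)|\Big]\le C\sqrt{\frac{P(|\varepsilon|\ge k\Delta/3)}{\gamma n}}. \tag{A.6}$$

*Step 3: the effect of the fitted values.* For a bin $b$, let $p_b=P_X(b)$, let $N_b$ be its count in the second sample, and put
$$U_b=p_b^{-1}\int_bF_\varepsilon(D(x))\,dP_X(x).$$
This is the distribution function of $Y$ given $X\in b$, evaluated at the order statistic used in that bin. Given the counts, the $U_b$ are independent. If $N_b\ge1$, then $U_b$ is distributed as the $\lceil\alpha N_b\rceil$-th of $N_b$ uniform order statistics. Its conditional mean is within $1/(N_b+1)$ of $\alpha$, and its conditional variance is at most $1/\{4(N_b+1)\}$. These bounds are trivial if $N_b=0$. Moreover $E(N_b+1)^{-1}\le1/(np_b)$.

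The set $S_j$ depends only on the first sample. Therefore $\xi_j=P_X(S_j)^{-1}\sum_{b\subset S_j}p_b(U_b-\alpha)$ satisfies
$$E[|\xi_j|\mathbb 1_{\mathcal E}]\le(\gamma n)^{-1/2}+4M/(\gamma n). \tag{A.7}$$
By the intermediate value theorem, $U_b=F_\varepsilon(z_b)$ for some $z_b$ with $|D-z_b|\le L_m/M$ on $b$. Using (A.5) and $E(U_b-\alpha)^2\le2/(np_b)$, we get
$$E\Big[\mathbb 1_{\mathcal E}\int D^2\,dP_X\Big]\le A(M^{-2}+M/n)\le An^{-2/3}. \tag{A.8}$$
Taylor expansions at $t$ and at $0$ give
$$\Big|F_\varepsilon(t+z)-F_\varepsilon(t)-\frac{f(t)}{f(0)}\{F_\varepsilon(z)-\alpha\}\Big|\le Az^2.$$
Hence, on $\mathcal E$,
$$|\bar H_j(t)-F_\varepsilon(t)|\le\frac{f(t)}{f(0)}|\xi_j|+A\int D^2\,dP_X.$$
Combining this with (A.4) and (A.6)–(A.8) finishes the proof. ∎

## Appendix B. Proofs for Section 4

**Proof of Proposition 4.1.** Part (i) is immediate. If $T$ is the link from $\theta$ to $\theta'$, the complement of (2.1) is
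$$\{x:\ g(x)\ge\Lambda_\theta(y_-),\ \ g'(x)<\Lambda_{\theta'}(y_+),\ \ T(g(x))>g'(x)\}.$$
For affine $g,g'$, the function $T\circ g-g'$ is convex or concave, so this set is a union of at most two intervals. This proves (ii).

For (iii), write $g(x)=\beta^tz(x)$ with $z(x)\in\mathbb R^p$. The sets (2.1) are then preimages under $z$ of members of a single family definable in the real exponential field. This field is o-minimal (Wilkie, 1996), and a definable family in an o-minimal structure has finite VC dimension (Laskowski, 1992). ∎

**Proof of Theorem 4.1.** The upper bounds in (a) and (b) follow from Corollary 3.1 and Proposition 4.1(ii). In (b), take $I=[-\rho\Delta,\rho\Delta]$ with $\rho=n^{1/(2r+2)}$.

For the lower bounds we use Le Cam's two-point inequality. If two models $P,P'$ have error laws $F,F'$, then
$$R_n\ge\tfrac12d(F,F')\{1-\mathrm{TV}(P^n,P'^n)\},\qquad\mathrm{TV}(P^n,P'^n)\le\sqrt n\,\mathsf h(P,P'), \tag{B.1}$$
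where $\mathsf h$ is the $L_2$ distance between root densities. Fix an even $C^\infty$ function $\varphi$, positive on $(-1,1)$ and zero elsewhere, with $\int\varphi^2=1$. Let $\xi$ have density $\varphi^2$.

*(a)* Take $m(x)=6x/\kappa$, so that $\kappa\Delta=3$. Let $\theta=c\min(1,\kappa/\sqrt n)$ for a small absolute constant $c$, and put $T(z)=(e^{\theta z}-1)/\theta$. Compare
$$P:\ \log Y=m(X)+\xi,\qquad P':\ \Lambda_\theta(Y)=m(X)+T(\xi).$$
Both models are well defined and belong to $\mathcal P_\kappa$. Given $m(X)=u\in[0,6]$, the variable $\log Y-u$ has density $\varphi^2$ under $P$ and $\varphi^2(R)R'$ under $P'$, where
$$R(z)=z+\theta^{-1}\log(e^{\theta u}-\theta ue^{-\theta z}),\qquad R'(z)=\{1-\theta ue^{-\theta(z+u)}\}^{-1}.$$
On $[-2,2]$ we have $|R(z)-z|+|R'(z)-1|\le C\theta u$, and both laws are supported in that interval. Thus $\mathsf h(P,P')\le C\theta/\kappa\le1/(2\sqrt n)$ if $c$ is small.

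Suppose $\|F'(a\cdot+b)-F\|_\infty\le\eta$, with $\eta$ below a small absolute constant. We have $F'=F\circ T^{-1}$ on the range of $T$, and $\varphi^2$ is bounded below on $[-3/4,3/4]$. Hence $|at+b-T(t)|\le C\eta$ for $t=0,\pm1/2$. Taking a second difference gives
$$\theta/4\le T(1/2)+T(-1/2)-2T(0)\le C\eta.$$
So $d(F,F')\ge\theta/C$, and (B.1) proves (a).

*(b)* Since $R_n$ is nonincreasing in $n$, it suffices to treat large $n$. Put
$$\rho=n^{1/(2r+2)},\quad\pi=\rho^{-r},\quad\eta=c/\sqrt n,\quad\Delta=3^{1+1/r},\quad m(x)=2\Delta x-\rho.$$
Then $\eta\rho=c\pi$. Under both models, $\varepsilon$ has atoms of mass $\pi$ at $2\rho$ and $3\rho$. Under $P$, we take $\theta=1$ and otherwise $\varepsilon=\xi$. Under $P'$, we take $\theta=1+\eta$ and otherwise $\varepsilon=(1+\eta)\xi-\eta\rho$. Both models lie in $\mathcal Q_r$.

The atoms give positive responses, with the same law under both models. The continuous part gives negative responses, equal to $2\Delta X+\xi-\rho$ under $P$ and to $2\Delta X/(1+\eta)+\xi-\rho$ under $P'$. So $\mathsf h(P,P')\le C\Delta\eta\le1/(2\sqrt n)$ for a small $c=c(r)$.

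If $\|F'(a\cdot+b)-F\|_\infty<\pi/2$, the affine map must send both atoms of $F$ to atoms of $F'$. It is then the identity, and the distance is at least $|F'(0)-F(0)|\ge\eta\rho/C$. Thus $d(F,F')\ge\min(1/2,c/C)\pi$, and (B.1) proves (b).

*(c)* Let $J$ be uniform on $\{-2,1,2\}$ and independent of $(X,\xi)$. Let $\ell=\log2$, $L\ge4$ and $\varepsilon=LJ+\xi/10$. Compare
$$P:\ \Lambda_1(Y)=LX+\varepsilon,\qquad P':\ 2\Lambda_2(Y)=LX+\varepsilon+\ell\operatorname{sign}J.$$
Both models lie in $\mathcal P_9$. The function $T(z)=\operatorname{arcsinh}(2\sinh z)$ satisfies $T(z)-z-\ell\operatorname{sign}z\to0$ and $T'(z)\to1$ as $|z|\to\infty$. Under $P$ we have $2\Lambda_2(Y)=T(LX+\varepsilon)$ and $|LX+\varepsilon|\ge L-1/10$. Comparing densities given $(X,J)$ shows that $\mathsf h(P,P')\to0$ as $L\to\infty$.

Since $d$ ignores scale, we may take $F'$ to be the law of $\varepsilon+\ell\operatorname{sign}J$. The function $F$ takes the values $1/6$, $1/2$ and $5/6$ at $-2L$, $L$ and $2L$. Suppose an increasing affine map $\lambda$ satisfies $\|F'\circ\lambda-F\|_\infty<1/6$. It must send these three points to within $1/10$ of $-2L-\ell$, $L+\ell$ and $2L+\ell$. The identity
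$$\lambda(L)-\lambda(-2L)=3\{\lambda(2L)-\lambda(L)\}$$
then gives $2\ell\le0.8$, which is false. Hence $d(F,F')\ge1/6$. Let $L\to\infty$ in (B.1).

*(d)* In the first model, $m(x)=x$ and $\varepsilon=\pm\eta$ with equal probabilities. In the second, $\varepsilon=0$ and
$$m(x)=x+\eta\sum_{b=0}^{N-1}\omega_b\,\chi(Nx-b).$$
Here the $\omega_b$ are independent random signs. The function $\chi$ is Lipschitz with values in $[0,1]$, equals $1$ on $[\tau,1-\tau]$ and vanishes outside $(0,1)$. Given $N$ and $\tau$, all these models are admissible for small $\eta$.

The two samples can be coupled to coincide unless two covariates share one of the $N$ cells or some covariate falls where $\chi\ne1$. This has probability at most $n^2/N+2n\tau$. The two error laws are at $d$-distance at least $1/2$. The first inequality in (B.1) also holds when $P'^n$ is replaced by a mixture of models with a common error law. Let $N\to\infty$ and $\tau\to0$. ∎
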